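# Maximizing Correlation on Complete Graphs: the Threshold Is (4/3) ln n

Claude

*Autonomous unpublished manuscript*

## Abstract

Every edge of a complete graph on $n$ vertices is labeled $+$ or $-$. The *correlation* of a clustering is the number of labels it agrees with minus the number it disagrees with. The paper that introduced correlation clustering asked how well the maximum correlation can be approximated. We determine the answer, including its leading constant. We give a deterministic polynomial-time $(\frac43+o(1))\ln n$-approximation, and we prove that a $(\frac43-\epsilon)\ln n$-approximation is NP-hard for every fixed $\epsilon>0$.

If at most $k$ clusters are allowed, for a fixed $k\ge2$, the threshold is $\frac43(1-\frac1k)\ln n$. If edges may have weights in $[-1,1]$, the constant $\frac43$ becomes $2$. So, unless P = NP, the original $\pm$ problem is strictly easier to approximate than its weighted version.

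## 1 Introduction

A classifier has examined every pair among $n$ items and marked it similar ($+$) or different ($-$). We want a partition of the items that explains these marks. Half of them can always be explained trivially, by using either one cluster or $n$ clusters. When the signal is weak, the informative quantity is the advantage over one half, that is, agreements minus disagreements.

Bansal, Blum and Chawla [4] call this quantity the *correlation*. They gave a PTAS for agreements and a constant-factor approximation for disagreements. Neither guarantees anything about a correlation of size $o(n^2)$, and they closed their paper by asking whether correlation can be approximated. Charikar and Wirth [6] later obtained the ratio $O(\log n)$.

Say that a problem has *threshold* $c\ln n$ if it has a deterministic polynomial-time $(c+o(1))\ln n$-approximation, while a $(c-\epsilon)\ln n$-approximation is NP-hard for every fixed $\epsilon>0$. We prove the following thresholds.

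| | any number of clusters | at most $k$ clusters, $k\ge 2$ fixed |
|---|---|---|
| complete graph, labels $\pm$ (Theorems 3 and 11) | $\frac43\ln n$ | $\frac43(1-\frac1k)\ln n$ |
| weights in $[-1,1]$ (Theorem 12) | $2\ln n$ | $2(1-\frac1k)\ln n$ |

The first row is our main result. The second follows from simpler forms of the same arguments.

It helps to see where $\frac43$ comes from. The standard rounding projects a semidefinite solution onto a random line and clips the coordinates at a level $T$. This gives ratio about $2T^2$ and damages about an $\exp(-T^2/2)$ fraction of the coordinates. With arbitrary weights we can afford to damage a fraction $n^{-1/2}$. In a complete graph every label has square $1$, and this identity lets us *repair* damage on a fraction $n^{-1/3}$. Hence $T^2\approx\frac23\ln n$ suffices.

The exponent $\frac13$ reappears in the hard instances. They have about $n^{1/3}$ blocks of about $n^{2/3}$ vertices each. We would like the edges between blocks to have weight nearly zero, but each of them must be labeled. An affine plane supplies labels that are useless to every clustering, provided that the block size comfortably exceeds the square of the number of blocks.

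**Relation to quadratic programming:** With two clusters and arbitrary weights, our problem is to maximize a quadratic form with zero diagonal over $\{\pm1\}^n$. Clipping and the $O(\log n)$ ratio for that problem are due to Nemirovski, Roos and Terlaky [15], Megretski [13], and Charikar and Wirth [6]. The integrality gap is $\Theta(\log n)$ [2, 11]; see [16] for recent quantitative work. Arora et al. [3] proved hardness within $(\log n)^{\gamma}$ for some $\gamma>0$. Khot and Safra [12] raised the exponent to $\frac16-o(1)$, and Minzer and Zheng [14] raised it to $1-o(1)$. These three results use quasi-polynomial reductions. Our reduction runs in polynomial time and outputs a fully labeled $\pm$ graph.

**Borrowed ideas:** We penalize distance from a subspace whose spurious members have Gaussian tails, as in Khot and O'Donnell [11]. A penalty combined with a blow-up of the vertices also appears in [16]. Encoding Label Cover by linear constraints follows [10, 5], and our first tests are signed analogues of clique constraints in the graph of [9]. Letting the gadget dominate the instance size is the route to the $\ln n$ threshold for Set Cover [8, 7]. Entrywise products are a familiar tool for equiangular lines and graph discrepancy [17]. The affine-plane vectors are a version of the mutually unbiased bases of Wocjan and Beth [19].

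## 2 Notation and Definitions

An instance is a symmetric $n\times n$ matrix $A$ with zero diagonal. Until Section 6, its other entries are $\pm1$. The correlation of a clustering $\mathcal C$ is

$$\mathrm{corr}(\mathcal C)=\sum_{i<j}A_{ij}\big(2[i,j\text{ together}]-1\big)=\sum_{C\in\mathcal C}\mathbf 1_C^TA\mathbf 1_C-\tfrac12\mathbf 1^TA\mathbf 1.\tag{1}$$

Let $\mathrm{OPT}_k$ be the maximum over clusterings with at most $k$ clusters, and let $\mathrm{OPT}=\mathrm{OPT}_n$. A $\rho$-approximation achieves at least $1/\rho$ times the optimum. A vector $x\in\{\pm1\}^n$ defines a clustering of correlation $\frac12x^TAx$.

We write $J$ for the all-ones matrix and $\circ$ for the entrywise product. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_P=\sqrt{x^TPx}$ for $P\succeq0$. Numerical steps are described in real arithmetic; inverse-polynomial accuracy suffices for all of them.

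A *Label Cover* instance of size $N$ consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge, where $|E|,|\Sigma|\le N$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. In a YES instance, some labeling satisfies every edge. In a NO instance, no labeling satisfies more than a fraction $\delta=(\ln N)^{-11}$.

**Fact 1** (Dinur and Steurer [7, Corollary 1.4]). *It is NP-hard to distinguish YES instances from NO instances.*

Their result holds for every constant exponent. Edge weights can be replaced by parallel edges at polynomial cost.

**Fact 2.** *Fix $\Delta$ and $c$, and let $m$ be a power of two. There is an explicit uniform sample space of size $(Rm)^{O(1)}$ carrying $R\geq 2$ variables that are $\Delta$-wise independent and uniform on a set of size $cm$.*

This is the usual construction from random low-degree polynomials, with one finite field for each prime factor of $cm$.

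## 3 A $(\frac43+o(1))\ln n$ Approximation

We first bound the optimum by a dual semidefinite solution (Lemma 1). We then show that a small perturbation repairs the damage caused by clipping (Lemma 2). Only the second step needs the labels to be $\pm1$.

Throughout the section, $D=\mathrm{diag}(D_1,\dots,D_n)$ satisfies $P:=D-A\succeq0$. Put $\sigma=\mathrm{tr}\,D$ and $S=\sum_{i<j}A_{ij}$.

**Lemma 1.** *For $2\le k\le n$ we have $\mathrm{OPT}_k\le(1-\frac1k)\sigma-(1-\frac2k)S$. A clustering with at most $k$ clusters and correlation at least $-(1-\frac2k)S$ can be found in polynomial time.*

**Proof:** Map the clusters to the $k$ unit vectors of a regular simplex, and let $X$ be the resulting $n\times n$ Gram matrix. Then
$$2[i,j\text{ together}]-1=2(1-\tfrac1k)X_{ij}-(1-\tfrac2k).$$
The bound follows because $\langle A,X\rangle\le\langle D,X\rangle=\sigma$. A uniformly random assignment to $k$ clusters has expected correlation $-(1-\frac2k)S$, and conditional expectations derandomize it. ∎

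**Lemma 2.** *Let $u\in\mathbb R^n$ and $\bar u=\|u\|_1/n$. Some $z$ with $\|z\|_\infty\le\bar u$ satisfies*
$$\|u-z\|_P\le\Big\|\big(\sqrt{D_i}\,(|u_i|+\bar u)\big)_{i}\Big\|_{4/3}.$$

**Proof:** Let $\mathcal E=\{P^{1/2}h:\|h\|\le1\}$. By the minimax theorem,
$$\min_{\|z\|_\infty\le\bar u}\|u-z\|_P=\max_{f\in\mathcal E}\big(\langle f,u\rangle-\bar u\|f\|_1\big)\le\max_{f\in\mathcal E}\sum_i|f_i|(|u_i|-\bar u).$$

Fix $f\in\mathcal E$, so that $ff^T\preceq P$. The Schur product theorem gives $(P-ff^T)\circ(P+ff^T)\succeq0$. Since every label has square $1$,
$$(f\circ f)(f\circ f)^T\preceq P\circ P=D^2+J-I\preceq D^2+J.$$
The last matrix is $MM^T$ for $M=[D\mid\mathbf 1]$. Hence $f\circ f$ is the image under $M$ of a vector of norm at most $1$. In other words, $f_i^2=a+D_iw_i$ for a scalar $a$ and a vector $w$ with $\|w\|\le1$.

Put $b=\sqrt{\max(a,0)}$. For either sign of $a$ we have $\big||f_i|-b\big|\le\sqrt{D_i|w_i|}$. The numbers $|u_i|-\bar u$ sum to zero, so
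$$\sum_i|f_i|(|u_i|-\bar u)=\sum_i(|f_i|-b)(|u_i|-\bar u)\le\sum_i\sqrt{|w_i|}\,\sqrt{D_i}\,(|u_i|+\bar u).$$
Apply Hölder's inequality with exponents $4$ and $\frac43$. ∎

Set $s=\frac43$ and $\alpha=1-\frac s2=\frac13$. We keep these as symbols so that Section 6 can reuse the analysis. Let $T^2=2\alpha\ln n+8\ln\ln n$.

**Algorithm Clip&Repair:**

1. Solve the semidefinite program $\max\{\langle A,X\rangle:X\succeq0,\ X_{ii}=1\}$ and its dual. Obtain feasible $X$ and $D$ with duality gap $\langle P,X\rangle\le\sigma/n$. Put $d_i=D_i/\sigma$.

2. For $g\in\mathbb R^n$, let $o_i=2\exp(-T^2)\cosh(Tg_i)$ and define
$$\mathrm{Err}(g)=\frac{\|g\|_P^2}\sigma+\sum_i\big(d_i^{s/2}+n^{\alpha-1}\big)o_i,\qquad F(g)=\frac{\|g\|_D^2}\sigma-(\ln n)^2\,\mathrm{Err}(g).$$
By conditional expectations, find $g=X^{1/2}\xi$ with $\xi\in\{\pm1\}^n$ such that $F(g)$ is at least its average over uniform $\xi$.

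3. Let $g-u$ be the result of clipping each coordinate of $g$ to $[-T,T]$. Find $z$ minimizing $\|u-z\|_P$ subject to $\|z\|_\infty\le\bar u$. Put $x=(g-u+z)/(T+\bar u)\in[-1,1]^n$.

4. Move the coordinates of $x$ to $\pm1$ one at a time, without decreasing $x^TAx$. Output the better of this clustering and the one from Lemma 1.

The conditional expectations in Step 2 are computable, since exponential moments factor over the coordinates of $\xi$. Step 3 is a convex program. Step 4 is possible because $x^TAx$ is affine in each coordinate.

**Theorem 3.** *On complete $\pm$ graphs, for every $2\le k\le n$, Clip&Repair is a deterministic polynomial-time $(1-\frac1k)(\frac43+o(1))\ln n$-approximation for $\mathrm{OPT}_k$. In particular, it approximates $\mathrm{OPT}$ within $(\frac43+o(1))\ln n$.*

**Proof:** Assume $n$ is large. For uniform $\xi$ we have $\mathbb E\,gg^T=X$ and $\mathbb E\cosh(Tg_i)\le\exp(T^2/2)$. Thus $\mathbb E\,o_i\le2n^{-\alpha}(\ln n)^{-4}$. By concavity, $\sum_id_i^{s/2}\le n^\alpha$. It follows that $\mathbb E\,\mathrm{Err}\le1/n+4(\ln n)^{-4}$, and so the chosen $g$ has $F(g)\ge1-o(1)$.

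If $u_i\ne0$ and $1\le c\le2$, then $|u_i|^c\le\exp(T|u_i|)\le o_i$. Therefore each of
$$\sum_id_iu_i^2,\qquad\sum_id_i^{s/2}|u_i|^s,\qquad n^\alpha\bar u$$
is at most $\mathrm{Err}(g)$. Since $F(g)>0$,
$$(\ln n)^2\,\mathrm{Err}(g)\le\|g\|_D^2/\sigma\le2T^2+2\,\mathrm{Err}(g).$$
Hence $\mathrm{Err}(g)=o(1)$. Lemma 2 and Minkowski's inequality now give
$$\|u-z\|_P\le\big(\mathrm{Err}(g)^{1/s}+\bar un^{\alpha/s}\big)\sqrt\sigma=o(\sqrt\sigma).$$

The norms $\|g\|_P$, $\|u\|_D$ and $\|z\|_D$ are also $o(\sqrt\sigma)$, whereas $\|g\|_D^2\ge(1-o(1))\sigma$. Consequently
$$x^TAx=\|x\|_D^2-\|x\|_P^2\ge(1-o(1))\,\sigma/T^2.$$
So the correlation ALG of the output satisfies $\sigma\le(2+o(1))T^2\,\mathrm{ALG}$. By Lemma 1,
$$\mathrm{OPT}_k\le(1-\tfrac1k)\sigma+\mathrm{ALG}\le(1-\tfrac1k)(4\alpha+o(1))\ln n\cdot\mathrm{ALG}.\qquad∎$$

## 4 From Label Cover to Linear Tests

The lower bound has two stages. This section produces a hard system of linear inequalities, and Section 5 turns it into a complete graph. Throughout, $p=\Theta(\ln N)$ and $N$ is sufficiently large. We may use $N^{O(1)}\exp(p)$ inequalities, provided that **the exponent $O(1)$ does not depend on the ratio $p/\ln N$**.

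Intended solutions are concentrated on single labels. Our first family of tests shows that, in a NO instance, coordinates larger than a small multiple of $1/p$ carry negligible squared mass. The second family exploits the Gaussian behavior of the remaining coordinates.

### 4.1 Removing large coordinates

The following lemma builds tests that can collect many large values into a single sum.

**Lemma 4.** *Let $p\ge8$, and let $\psi_{\omega,b}$ be linear functionals indexed by $\omega$ in a finite set $\Omega$ and by $b\in\Sigma$. There is an explicit list of at most $(|\Omega||\Sigma|p)^{O(1)}2^p$ functionals, each of the form $\sum_b\pm\psi_{\omega(b),b}$, with the following property. If all of them have absolute value at most $1$ at $y$, then there is a set $\mathrm{Pop}\subseteq\Sigma$ of size at most $p$ such that, for every $\Lambda\ge32$,*
$$\sum_{b\notin\mathrm{Pop}}\mathbb E_\omega\Big[\psi_{\omega,b}(y)^2\cdot\big[\,|\psi_{\omega,b}(y)|\ge\Lambda/p\,\big]\Big]\le\frac{24\Lambda\,2^{-\Lambda/16}}p.$$

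**Proof:** For each power of two $m$ with $1\le m\le p/8$, let $L=\lceil2^{p/4m}\rceil$. A *pool* is a tuple $(\omega_1,\dots,\omega_L)$ from a pairwise independent space in which each $\omega_j$ takes each value with probability at least $1/(2|\Omega|)$. To build this space, take a binary field of size between $\max(|\Omega|,L)$ and twice that. Evaluate a random affine function at $L$ distinct points, and map the field onto $\Omega$ as evenly as possible. There are at most $16|\Omega|^22^{p/2}$ pools.

Take every pool, every $h:\Sigma\to[m]$ and $\theta:\Sigma\to\{\pm1\}$ from pairwise independent uniform spaces, every $j\in[L]^m$, and every $s\in\{\pm1\}^m$. List the functional
$$\sum_{i=1}^ms_i\sum_{b:\,h(b)=i}\theta(b)\,\psi_{\omega_{j_i},b}.$$
The size bound holds because $(2L)^m\le2^{p/2}$.

*Claim: for every pool, fewer than $m$ labels $b$ have $\max_j|\psi_{\omega_j,b}(y)|>2/m$.*

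Suppose that $m$ labels do. They have $(m-1)/2$ colliding pairs in expectation, so some $h$ spreads them over more than $m/2$ buckets. In each such bucket $i$, choose one of these labels $b_i$ and an index $j_i$ witnessing its large value. Let $Z_i$ be the inner sum for bucket $i$, evaluated at $y$. Then
$$\mathbb E_\theta|Z_i|\ge|\mathbb E_\theta\,\theta(b_i)Z_i|>2/m.$$
So some $\theta$ has $\sum_i|Z_i|>1$, and a suitable $s$ contradicts the hypothesis. This proves the claim. Its case $m=1$ shows that $|\psi_{\omega,b}(y)|\le2$ always.

Let $P_{b,m}=\Pr_\omega[\,|\psi_{\omega,b}(y)|>2/m\,]$. In a random pool, the number of witnesses for $b$ has mean $\lambda\ge LP_{b,m}/2$ and second moment at most $\lambda+\lambda^2$. It is therefore positive with probability at least $\lambda/(1+\lambda)\ge\frac13\min(1,LP_{b,m})$. By the claim,
$$\sum_b\min(1,LP_{b,m})\le3m.$$
Put $b$ in Pop if $LP_{b,m}>1$ for some $m$. Then $|\mathrm{Pop}|\le\sum_m3m\le p$, and
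$$\sum_{b\notin\mathrm{Pop}}P_{b,m}\le3m\,2^{-p/4m}\quad\text{for each }m.$$

Any absolute value that is at least $\Lambda/p$ lies in $(2/m,4/m]$ for a power of two $m\le4p/\Lambda$. Writing $z=p/4m$, the sum in the lemma is thus at most
$$\sum_{m\le4p/\Lambda}\frac{48}m2^{-p/4m}=\frac{192}p\sum_zz2^{-z}.$$
Here $z\ge\Lambda/16\ge2$, and doubling $z$ at least halves the term. Hence $\sum_zz2^{-z}\le(\Lambda/8)2^{-\Lambda/16}$. ∎

Now fix a Label Cover instance and a constant $t$. Our variables are $y_u(a)$, for $u\in U^t$ and $a\in\Sigma^t$. For $e=(e_1,\dots,e_t)\in E^t$ with $e_i=(u_i,v_i)$, write $y_e=y_{(u_1,\dots,u_t)}$. For $S\subseteq[t]$, let $\pi_e^S:\Sigma^t\to\Sigma^t$ apply $\pi_{e_i}$ in each coordinate $i\in S$ and leave the other coordinates unchanged. Define the marginal
$$y_e^S(b)=\sum_{a:\ \pi_e^S(a)=b}y_e(a).$$

**Definition 1.** The vector $y$ is *consistent* if, for each $S$, the marginal $y_e^S$ depends on $e$ only through $(v_i)_{i\in S}$ and $(u_i)_{i\notin S}$. The consistent vectors form an explicit rational subspace $Y_0$.

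For each $i\in[t]$, take pairwise independent signs $\xi_i(a)$, $a\in\Sigma$, with $\Pr[\xi_i(a)=1]=\frac14$. Also take pairwise independent unbiased signs $\tau_i(b)$, $b\in\Sigma$. These $2t$ families are mutually independent. For $v\in V$, let $\Omega_v$ consist of all $\omega=(e,\xi,\tau)$ with $v_1=v$, and set
$$\psi_{\omega,b}(y)=\sum_{a:\ \pi_{e_1}(a_1)=b}y_e(a)\prod_{i=1}^t\xi_i(a_i)\,\tau_i(\pi_{e_i}(a_i)).$$

The *flatness tests* are the functionals of Lemma 4 for each $\Omega_v$, together with $\sum_b\psi_{\omega,b}$ for each $\omega$. There are at most $N^{O(1)}2^p$ of them, with the exponent depending only on $t$. Their coefficients are integers of absolute value at most $N$.

A labeling that satisfies every edge gives a vector $y^*\in Y_0$, in which $y_u^*$ is the indicator of the tuple of labels of $u$. For $\omega\in\Omega_v$, the value $\psi_{\omega,b}(y^*)$ is $\pm1$ if $b$ is the label of $v$, and is zero otherwise. Hence every flatness test has value $\pm1$ at $y^*$.

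**Lemma 5.** *For every $\gamma>0$ there is a $t$, depending only on $\gamma$, such that the following holds for sufficiently large NO instances. If $y\in Y_0$ and every flatness test has absolute value at most $1$ at $y$, then*
$$\mathbb E_e\sum_{a:\ |y_e(a)|>\gamma/p}y_e(a)^2\le\frac\gamma p.$$

The idea is that a large coordinate must almost always be canceled in the marginals, since otherwise it could be decoded. The biased signs turn this cancellation into an amplification by $(3/2)^t$.

**Proof:** Let $\Lambda=(3/2)^t\gamma/4$. Choose $t$ so large that $\Lambda\ge32$ and $11^t\cdot24\Lambda2^{-\Lambda/16}\le\gamma/2$.

*Second moments.* Fix $e$. In a single coordinate, dropping its index,
$$\mathbb E\big[\xi(a)\tau(\pi a)\,\xi(a')\tau(\pi a')\big]=\tfrac34[a=a']+\tfrac14[\pi a=\pi a'].$$
Multiplying over the coordinates gives
$$\mathbb E_{\xi,\tau}\Big(\sum_b\psi_{\omega,b}(y)\Big)^2=\sum_S(\tfrac34)^{t-|S|}(\tfrac14)^{|S|}\,\|y_e^S\|^2.$$
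The left side is at most $1$, so $\|y_e^S\|^2\le4^t$ for every $S$. Apply the same identity to the restriction of $y_e$ to one fiber $\{a:\pi_{e_1}(a_1)=b\}$, and keep only the term $S=\emptyset$. This gives
$$\mathbb E_{\xi,\tau}\,\psi_{\omega,b}(y)^2\ge(\tfrac34)^t\rho(e,b),\qquad\text{where }\ \rho(e,b)=\sum_{a:\ \pi_{e_1}(a_1)=b}y_e(a)^2.\tag{2}$$

*Exceptional coordinates.* Call $a$ *heavy* for $e$ if $|y_e(a)|>\gamma/p$. Call a heavy $a$ *exceptional* if

- (i) $|y_e^S(\pi_e^Sa)|\ge p^{-2}$ for some $S\ne\emptyset$, or
- (ii) $\pi_{e_1}(a_1)$ lies in the set $\mathrm{Pop}(v_1)$ given by Lemma 4.

For large $N$, each $e$ has at most $p^3$ heavy tuples, each marginal has at most $p^5$ entries of absolute value at least $p^{-2}$, and $\delta\le p^{-10}$.

We use the usual decoding argument. Suppose that left and right vertices have lists of at most $M_1$ and $M_2$ objects respectively, each object naming a label. Then a random edge is satisfied by at most $\delta M_1M_2$ pairs of objects in expectation. Otherwise, choosing one object at random from each list would satisfy more than a $\delta$ fraction of the edges.

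For (i), fix $S$, an index $i\in S$, and all edges other than $e_i$. Give $u_i$ the list of heavy tuples $a$, each naming $a_i$. Give $v_i$ the list of tuples $b$ with $|y_e^S(b)|\ge p^{-2}$, each naming $b_i$. By consistency, the second list depends only on $v_i$. Each heavy $a$ that satisfies (i) for this $S$ yields a distinct satisfying pair $(a,\pi_e^Sa)$. For (ii), take $i=1$ and give $v_1$ the list $\mathrm{Pop}(v_1)$.

The expected number of exceptional tuples is therefore at most $2^t\delta p^8+\delta p^4$. Each contributes at most $4^t$ to the sum in the lemma, for a total of $O(p^{-2})$.

*The other heavy coordinates.* Let $a$ be heavy for $e$ but not exceptional. Put $b=\pi_{e_1}(a_1)$ and abbreviate $\psi=\psi_{\omega,b}(y)$. Let $\Gamma$ be the event that $\xi_i(a_i)=\tau_i(\pi_{e_i}(a_i))=1$ for all $i$. It has probability $8^{-t}$. In a single coordinate,
$$\mathbb E\big[\xi(a')\tau(\pi a')\mid\Gamma\big]=\tfrac32[a'=a]-\tfrac12[\pi a'=\pi a].$$
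The product of these expressions vanishes outside the fiber of $b$. Hence
$$\big|\mathbb E[\psi\mid\Gamma]\big|=\Big|\sum_S(\tfrac32)^{t-|S|}(-\tfrac12)^{|S|}\,y_e^S(\pi_e^Sa)\Big|\ge\frac{4\Lambda}p-\frac{2^t}{p^2}\ge\frac{2\Lambda}p.$$

Let $\Theta(e,b)=\mathbb E_{\xi,\tau}\big[\psi^2\cdot[\,|\psi|\ge\Lambda/p\,]\big]$. Since $\mathbb E[\psi^2\mid\Gamma]\ge4\Lambda^2/p^2$, we have $\Theta(e,b)\ge3\cdot8^{-t}\Lambda^2/p^2$. By (2),
$$(\tfrac34)^t\rho(e,b)\le\Theta(e,b)+\Lambda^2/p^2\le8^t\,\Theta(e,b).$$
So every fiber containing a heavy, non-exceptional tuple has $b\notin\mathrm{Pop}(v_1)$ and $\rho(e,b)\le11^t\Theta(e,b)$. By Lemma 4, applied for each value of $v_1$, these fibers contribute at most
$$11^t\,\mathbb E_e\sum_{b\notin\mathrm{Pop}(v_1)}\Theta(e,b)\le\frac\gamma{2p}.$$
Adding the $O(p^{-2})$ term completes the proof. ∎

### 4.2 Testing the small coordinates

We need a central limit statement that survives limited independence.

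**Lemma 6.** *For every $\epsilon\in(0,1)$ there are integers $L,\Delta\ge2$ and a number $\eta>0$ with the following property. Let $X_a\in\mathbb R^L$ be finitely many $\Delta$-wise independent random vectors of mean zero, with $\|X_a\|_\infty\le\eta$ and $\sum_a\mathrm{Cov}(X_a)=I$. Then*
$$\mathbb E\min_{l\in[L]}\Big(\sum_aX_a\Big)_l\le-(1-\epsilon)\sqrt{2\ln L}.$$

**Proof:** Choose $L$ so that a standard Gaussian vector satisfies the inequality strictly. Suppose there were counterexamples with $\Delta\to\infty$ and $\eta\to0$.

Every fixed mixed moment of the sum eventually equals its value for fully independent summands. In that case the joint cumulants of order $j\ge3$ are $O_{j,L}(\eta^{j-2})$. By the method of moments, the sums converge in distribution to a standard Gaussian. Their second moments are bounded, so the expected minima converge too. This is a contradiction. ∎

**Definition 2.** A *test system* consists of a rational subspace $Y\subseteq\mathbb R^d$, a form $Q(y)=\sum_ic_iy_i^2$ with rational $c_i\in[0,1]$, and a list of rational linear functionals $\Phi$, called tests.

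**Theorem 7.** *Fix $k\ge2$ and $\epsilon>0$. There is $C=C(k,\epsilon)$ such that, for every constant $K\ge1$, a polynomial-time algorithm maps sufficiently large Label Cover instances to test systems as follows. For some $p\in[K\ln N,2K\ln N)$, the number of tests is between $\exp(p)$ and $N^C\exp(p)$. The dimension $d$ and the absolute values of all coefficients are at most $N^C$. Moreover:*

- *YES: there are $y_1,\dots,y_k\in Y\cap[-1,1]^d$ with $\sum_cy_c=0$, $\ \sum_cQ(y_c)=1-\frac1k$, and $\Phi(y_c)\ge-\frac1k$ for all $c$ and all tests $\Phi$.*
- *NO: if $y\in Y$ and $\Phi(y)\ge-1$ for all tests, then $Q(y)\le\frac{1+\epsilon}{2p}$.*

**Proof:** Choose $\epsilon'>0$ with $(1-\epsilon')^{-3}\le1+\epsilon$. Take $L,\Delta,\eta$ from Lemma 6 for $\epsilon'$. Then choose $\gamma$ sufficiently small in terms of these constants and $k$, and take $t$ from Lemma 5. None of these choices depends on $K$. Finally, choose a power of two $m$ such that $p=m\ln L$ lies in $[K\ln N,2K\ln N)$.

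Define
$$Y=\Big\{(y^1,\dots,y^k)\in Y_0^k:\ \sum_jy^j=0\Big\},\qquad Q(y)=\mathbb E_e\,\frac1k\sum_j\|y_e^j\|^2.$$
There are two kinds of tests.

1. For every flatness test $\varphi$ and every $j$, include $\pm\varphi(y^j)/k$.

2. Take a space in which the tuples $(h(a),f_1(a),\dots,f_L(a))$, for $a\in\Sigma^t$, are $\Delta$-wise independent and uniform on $[m]\times[k]^L$. For every point of this space and every $\iota\in[L]^m$, put $f(a)=f_{\iota(h(a))}(a)$. For every $u\in U^t$, include the test $\sum_ay_u^{f(a)}(a)$.

The size bounds follow from Fact 2, since $L^m=\exp(p)$ and $m,p\le N$ for large $N$.

*YES case.* Let $y_c^j=([j=c]-\frac1k)\,y^*$. These vectors lie in $Y$, sum to zero, and have $Q(y_c)=\frac1k(1-\frac1k)$. Tests of the first kind have absolute value at most $\frac1k$. Tests of the second kind have value $-\frac1k$ or $1-\frac1k$.

*NO case.* Suppose all tests are at least $-1$ at $y$. Then Lemma 5 applies to each $y^j/k$. Set to zero all entries of $y$ of absolute value greater than $k\gamma/p$, and then subtract the average over $j$ at each position. Call the result $\ell$, and let $z=y-\ell$. Both $\ell$ and $z$ sum to zero over $j$. Centering does not increase $Q$, so
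$$\|\ell\|_\infty\le2k\gamma/p,\qquad Q(z)\le k^2\gamma/p.$$

Fix $u$, and put $\lambda_u^2=\frac1k\sum_j\|\ell_u^j\|^2$ and $\zeta_u^2=\frac1k\sum_j\|z_u^j\|^2$. We claim that
$$(1-\epsilon')\sqrt{2p}\,\lambda_u\le1+\sqrt{Lm}\,\zeta_u.\tag{3}$$

If $\eta\lambda_u/\sqrt m<2k\gamma/p$, then $\lambda_u<2k\gamma/(\eta\sqrt{p\ln L})$, and (3) holds because $\gamma$ is small. Otherwise, define
$$G_{il}=\sum_{a:\,h(a)=i}\ell_u^{f_l(a)}(a),\qquad Z_{il}=\sum_{a:\,h(a)=i}z_u^{f_l(a)}(a).$$
For each $i$, the vector $(\sqrt m\,G_{il}/\lambda_u)_l$ is a sum of the kind in Lemma 6. Also $\mathbb EZ_{il}^2=\zeta_u^2/m$. Thus
$$\mathbb E\min_lG_{il}\le-(1-\epsilon')\lambda_u\sqrt{2\ln L/m},\qquad\mathbb E\max_l|Z_{il}|\le\zeta_u\sqrt{L/m}.$$
At each sample point, one of our tests has $\iota(i)=\arg\min_lG_{il}$ for every $i$. Hence
$$-1\le\sum_{i=1}^m\big(\min_lG_{il}+\max_l|Z_{il}|\big).$$
Taking expectations proves (3).

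Take root mean squares in (3), with $u$ distributed as the left endpoints of a random $e$. Together with the triangle inequality for $\sqrt Q$, this gives
$$\sqrt{2p\,Q(y)}\le\frac{1+k\sqrt{L\gamma/\ln L}}{1-\epsilon'}+k\sqrt{2\gamma}.$$
For small $\gamma$, the square of the right side is at most $(1-\epsilon')^{-3}\le1+\epsilon$. ∎

## 5 A Matching Lower Bound on Complete Graphs

We first express a test system as a fractional clustering problem with one block per test (Lemma 8). We then fill the space between the blocks with harmless labels (Lemma 9), and adjust a small fraction of the labels to obtain the required averages (Lemma 10).

### 5.1 The block matrix

A *fractional clustering* of $[r]$ is a finite list of nonnegative vectors $x_c\in\mathbb R^r$ with $\sum_cx_c=\mathbf 1$. Its *value* for a matrix $B$ is $\sum_cx_c^TBx_c$.

**Lemma 8.** *In the setting of Theorem 7, there is $\kappa=N^{C'}$, with $C'\ge1$ independent of $K$, for which the following holds when $K\ge C'+1$. We can compute in polynomial time a symmetric rational $r\times r$ matrix $B$, with $\exp(p)\le r\le\kappa\exp(p)$, such that:*

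- *(a) $B\mathbf 1=0$, $\|B\|\le1$, and every entry of $B+I$ has absolute value at most $2\kappa/r$.*
- *(b) In the YES case, some fractional clustering with $k$ parts has value $1-\frac1k$.*
- *(c) In the NO case, every fractional clustering has value at most $(1+\epsilon)^2/(4p)$.*

**Proof:** Let $r_0$ be the number of tests. Append $r_0$ copies of the zero functional, and $r_0$ copies of each coordinate functional divided by $k$. Both conclusions of Theorem 7 remain true. Call the resulting tests $\Phi_1,\dots,\Phi_r$, where $r=(d+2)r_0$, and let
$$W=\{(\mu+\Phi_\omega(y))_{\omega\in[r]}:\ \mu\in\mathbb R,\ y\in Y\}.$$

A vector $x\in W$ determines $\mu$ and $y=y(x)$ linearly. The repeated coordinates give $|\mu|\le\|x\|/\sqrt{r_0}$ and $\|y\|_\infty\le2k\|x\|/\sqrt{r_0}$. Since $d$ and the coefficients are at most $N^C$, a suitable $C'$ ensures the bound on $r$ and also
$$\|x\|_\infty^2\le\frac\kappa r\|x\|^2,\qquad Q(y(x))\le\frac\kappa r\|x\|^2\qquad\text{for all }x\in W.\tag{4}$$

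Let $\Pi$ be the orthogonal projection onto $W$. Define $M\succeq0$ by $x^TMx=Q(y(\Pi x))$, and set
$$B=\Pi+M-I.$$
The $\omega$th column of $\Pi$ has squared norm $\Pi_{\omega\omega}$, so (4) gives $\Pi_{\omega\omega}\le\kappa/r$. It also gives $\|M\|\le\kappa/r\le1$. Both matrices are positive semidefinite, so all their entries are bounded by $\kappa/r$, and $0\preceq B+I\preceq2I$. Finally, $\mathbf 1\in W$ and $y(\mathbf 1)=0$. This proves (a).

For (b), take $x_c=(\frac1k+\Phi_\omega(y_c))_\omega$.

For (c), let $x\in[0,1]^r$, $z=x-\Pi x$ and $y=y(\Pi x)$. Let $x^0$ be the coordinate of $x$ at a fixed copy of the zero functional. Then $\Phi_\omega(y)$ differs from $x_\omega-x^0$ by at most $2\|z\|$. Thus, for every $\omega$,
$$\Phi_\omega(y)\ge-x^0-2\|z\|,\qquad\Phi_\omega(-y)\ge-(1-x^0)-2\|z\|.$$
By Theorem 7 and scaling,
$$Q(y)\le\frac{1+\epsilon}{2p}\big(\min(x^0,1-x^0)+2\|z\|\big)^2\le\frac{(1+\epsilon)^2}{4p}\,x^0+\|z\|^2.$$
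The last step uses $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$, the bound $\min(x^0,1-x^0)^2\le x^0/2$, and the fact that $p$ is large.

Now $x^TBx=Q(y)-\|z\|^2$, and the numbers $x_c^0$ of a fractional clustering sum to $1$. This proves (c). ∎

### 5.2 Labeling every edge

Let $q\ge r$ be a power of two. Our graph has $n=rq^2$ vertices, divided into $r$ *blocks*. Each block is divided into $q$ *cells* of $q$ vertices.

**Lemma 9.** *There is an explicit symmetric $n\times n$ matrix $H$ that is zero within blocks and $\pm1$ between blocks, such that:*

- *(a) $H\succeq-qI$;*
- *(b) the submatrix between any two blocks has norm at most $q$;*
- *(c) $\mathbf 1_C^TH\mathbf 1_C=0$ whenever $C$ is a union of cells.*

**Proof:** Identify $[r]$ with a subset of $\mathbb F_q$. A vertex is a triple $(\omega,c,\chi)$, where $\omega$ names its block, $c\in\mathbb F_q$ names its cell, and $\chi:\mathbb F_q\to\{\pm1\}$ is an additive character. Associate with it the real vector indexed by $\mathbb F_q^2$ that equals $\chi(\tau+\omega)$ at the point $(\tau,\omega\tau+c)$, for each $\tau\in\mathbb F_q$, and is zero elsewhere.

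The vectors of one block are orthogonal and have squared norm $q$. Lines of different slopes meet exactly once, so vectors from different blocks have inner product $\pm1$. Write the Gram matrix as $qI+H$. Then (a) and (b) follow.

The vectors of the cell $(\omega,c)$ sum to $q$ times the indicator of the point $(\omega,\omega^2+c)$. Different cells give different points. So a union $C$ of cells has $\mathbf 1_C^T(qI+H)\mathbf 1_C=q|C|$, which is (c). ∎

The next lemma is the standard derandomized matrix concentration argument [1, 18, 20], in the form we need.

**Lemma 10.** *Let $n$ be even and $\nu>0$. Let $\bar A$ be symmetric with zero diagonal, and suppose $0\le1-\bar A_{ij}^2\le\nu$ for $i\ne j$. In deterministic polynomial time we can find a $\pm1$ instance $A$ with $\|A-\bar A\|=O(\sqrt{n\nu\ln n}+\ln n)$.*

**Proof:** Let $\theta=\min(\frac12,\sqrt{\ln n/(n\nu)})$. Split the edges into $n-1$ perfect matchings, and round one matching at a time. Let $Z$ be the error matrix so far, and let $\Psi(Z)=\mathrm{tr}\exp(\theta Z)+\mathrm{tr}\exp(-\theta Z)$.

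Unbiased random rounding of the next matching gives an error $Z'$ with $\|Z'\|\le2$, $\mathbb EZ'=0$ and $\mathbb EZ'^2\preceq\nu I$. Hence $\mathbb E\exp(\pm\theta Z')\preceq(1+\theta^2\nu)I$. By the Golden–Thompson inequality,
$$\Psi(Z+Z')\le\sum_{\pm}\mathrm{tr}\big(\exp(\pm\theta Z)\exp(\pm\theta Z')\big).$$
The right side has mean at most $(1+\theta^2\nu)\Psi(Z)$. It is a sum of one term for each edge of the matching, so we can minimize it edge by edge, to within a total additive error of $1$. At the end,
$$\exp(\theta\|Z\|)\le\Psi(Z)\le3n\exp(n\theta^2\nu),$$
which gives the bound. ∎

**Theorem 11.** *Fix $\epsilon_0>0$. On complete $\pm$ graphs it is NP-hard to approximate $\mathrm{OPT}$ within $(\frac43-\epsilon_0)\ln n$. For every fixed $k\ge2$, it is NP-hard to approximate $\mathrm{OPT}_k$ within $(\frac43(1-\frac1k)-\epsilon_0)\ln n$.*

**Proof:** Fix $k$ and a small $\epsilon$, and take $B$ from Lemma 8. Let $q$ be the power of two in $[\kappa rN,2\kappa rN)$. Then $n=rq^2\le4\kappa^5N^2\exp(3p)$, which is polynomial in $N$. Since $C'$ does not depend on $K$, we can choose $K$ so large that
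$$\ln n\le(3+\epsilon)p.\tag{5}$$

For distinct vertices $i,j$ in blocks $\omega,\omega'$, possibly the same block, put
$$\bar A_{ij}=B_{\omega\omega'}-(1-|B_{\omega\omega'}|)H_{ij}.$$
Let $\beta=2\kappa/r\le\frac12$. Within a block, $\bar A_{ij}\in[-1,-1+\beta]$. Between blocks, $1-2\beta\le|\bar A_{ij}|\le1$. Apply Lemma 10 with $\nu=4\beta$, so that $n\nu=8\kappa q^2$. This yields a complete $\pm$ graph $A$ with $\|A-\bar A\|=O(\kappa q)$.

By Lemma 9(b), the matrix with entries $|B_{\omega\omega'}|H_{ij}$ has norm at most $r\beta q=2\kappa q$. The diagonal of $B\otimes J$ has norm at most $1$. Therefore
$$A=B\otimes J-H+R,\qquad\|R\|=O(\kappa q).$$

For a cluster $C$, let $x_C\in[0,1]^r$ record the fraction of each block that lies in $C$. We have $B\mathbf 1=0$, $\mathbf 1^TH\mathbf 1=0$ and $\kappa qn\le q^4/N$. So (1) gives
$$\mathrm{corr}(\mathcal C)=q^4\sum_{C\in\mathcal C}x_C^TBx_C-\sum_{C\in\mathcal C}\mathbf 1_C^TH\mathbf 1_C\pm O(q^4/N).\tag{6}$$

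*NO case.* By Lemma 9(a), the term involving $H$ contributes at most $qn\le q^4/N$. Lemma 8(c) then gives
$$\mathrm{OPT}\le\big((1+\epsilon)^2+o(1)\big)\frac{q^4}{4p}.$$

*YES case.* Take the fractional clustering of Lemma 8(b). Distribute the cells of each block among $k$ clusters so as to match its fractions to within $1/q$. Each of the $k$ vectors moves by at most $\sqrt r/q$ in norm. Since $\|B\|\le1$, the value changes by $O(kr/q)=o(1)$. By Lemma 9(c), the term involving $H$ in (6) vanishes. Hence
$$\mathrm{OPT}_k\ge\big(1-\tfrac1k-o(1)\big)q^4.$$

By (5), the ratio of the two bounds is at least
$$\frac{4(1-1/k)-o(1)}{(1+\epsilon)^2(3+\epsilon)}\,\ln n.$$
Since $\mathrm{OPT}_k\le\mathrm{OPT}$, this gap holds for both objectives. Taking $\epsilon$ small and applying Fact 1 proves the second statement. Taking $k$ large as well proves the first. ∎

## 6 Maximizing Correlation in $[-1,1]$ Weighted Graphs

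In the linear cost model of [4], an edge of weight $w\in[-1,1]$ contributes $w$ to the correlation if it lies inside a cluster, and $-w$ otherwise. Formula (1) still applies. Each half of our argument loses one ingredient: the algorithm cannot use Lemma 2, and the reduction no longer needs Lemma 9.

**Theorem 12.** *For rational weights in $[-1,1]$, the threshold is $2\ln n$ for $\mathrm{OPT}$. For each fixed $k\ge2$, it is $2(1-\frac1k)\ln n$ for $\mathrm{OPT}_k$.*

**Proof:** For the algorithm, assume $A\ne0$ and scale so that $\max|A_{ij}|=1$. Run Clip&Repair with $s=1$ and $\alpha=\frac12$. The triangle inequality gives $\|u\|_P\le\sum_i\sqrt{D_i}\,|u_i|$, which replaces Lemma 2. The proof of Theorem 3 then gives the ratio $(1-\frac1k)(2+o(1))\ln n$.

For hardness, keep $B$ and $q$ from Theorem 11, but use blocks of $q$ vertices. Then $n=rq$, and $\ln n\le(2+\epsilon)p$ for large $K$. Let $A$ be $B\otimes J$ with its diagonal set to zero. Its entries lie in $[-1,1]$, and
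$$\mathrm{corr}(\mathcal C)=q^2\sum_Cx_C^TBx_C\pm O(n),\qquad n\le q^2/N.$$
Fractions can again be matched to within $1/q$. So the YES and NO bounds of Theorem 11 hold with $q^2$ in place of $q^4$. Their ratio is at least
$$\frac{4(1-1/k)-o(1)}{(1+\epsilon)^2(2+\epsilon)}\,\ln n,$$
and we finish as before. ∎

## 7 Open Problems and Concluding Remarks

The approximability of correlation on complete $\pm$ graphs is now known up to a factor $1+o(1)$, assuming P ≠ NP. The requirement that every edge carry a label enters both bounds, through the identity $A\circ A=J-I$ in the algorithm and through the labels between blocks in the reduction.

One model from [4] remains between our two results. If labels come from $\{-1,0,+1\}$, Theorem 11 gives hardness below $\frac43\ln n$, and Theorem 12 gives the ratio $(2+o(1))\ln n$. We do not know the right constant. Lemma 2 does not cover this case, and rounding the weighted instances to three values introduces too much noise.

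We have also not determined the lower-order terms. Our reduction needs a larger polynomial for each smaller $\epsilon$, so locating them would require a quantitative version of it.
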